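# Zero-Variance Couplings for Random Fourier Features in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Reid et al. (2024) pose variance reduction for random features as a multi-marginal optimal transport problem and obtain constant-factor gains. We ask how far this formulation can go when the coupling may depend on the data. For random Fourier features of the Gaussian kernel, it can remove the variance entirely. Take $N$ independent isotropic Gaussian points of typical norm $\Theta(1)$ in $\mathbb R^d$, with $N$ at most polynomial in $d$. With high probability, there is a coupling of $\widetilde O(N^2/d+N)$ frequencies, each exactly Gaussian, that reproduces the Gram matrix almost surely. We prove that this count is optimal up to logarithmic factors. We also find an all-or-nothing transition in two settings: the full Gram matrix with $N\le d$, and a fixed regular graph of entries of bounded degree with $N\ge d^2$. Below a threshold, located up to a factor $d^{o(1)}$, no coupling improves on independent sampling by more than a constant factor. Above it, zero variance is attainable. The couplings are existence results, and we do not claim a fast sampler.

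## 1 Introduction

Random Fourier features (RFFs; Rahimi and Recht, 2007) estimate the Gaussian kernel by averaging over $m$ Gaussian frequencies. Unbiasedness constrains only the marginal law of each frequency. The joint law, or *coupling*, is free to be optimised.

**Couplings and optimal transport.** Orthogonal features (Yu et al., 2016) and simplex features (Reid et al., 2023) are hand-designed couplings. Following an observation of Rowland et al. (2018), Reid et al. (2024) treat the search for the best coupling as optimal transport (OT). They solve the problem for the norms of two orthogonal frequencies, at small distances in the RFF case. They also learn couplings of many norms from data, and observe little further gain. All these schemes are repeated in independent blocks, so their variance decays as $1/m$. This leaves a basic question: *what is the value of the OT problem when every coupling is allowed?*

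**Limitations of previous techniques.** A coupling with constant sum is called a *complete mix* (Rüschendorf and Uckelmann, 2002; Wang and Wang, 2011). The survey of Wang (2015) records few results beyond scalar variables, whereas a Gram matrix has order $N^2$ entries.

Quadrature gives another comparison (Dao et al., 2017). Carathéodory's theorem reproduces $M$ integrals with $M+1$ weighted nodes, and equal weights are possible with more nodes (Seymour and Zaslavsky, 1984; Kane, 2015). These nodes need not have Gaussian marginals. Balanced sampling and thinning (Deville and Tillé, 2004; Dwivedi and Mackey, 2024) select from a larger sample and generally leave a rounding error. Data-aware importance sampling (Farzam et al., 2026) changes the marginal law.

**Our contributions.** Our main finding is that one frequency can cancel the errors in roughly $d$ kernel entries, and generically no more.

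1. We give a quantitative condition under which Gaussian samples can be coupled to integrate a space of smooth bounded functions exactly, with probability one (**Thm. 3.1**).
2. For isotropic Gaussian data of constant scale with $N\le\mathrm{poly}(d)$, this gives a zero-variance coupling of $\widetilde O(N^2/d+N)$ frequencies (**Thm. 3.2**).
3. For almost every dataset, reproducing $M$ entries requires at least $M/d$ frequencies, however they are chosen (**Thm. 4.1**). Together with a rank bound, this shows that our count is optimal up to logarithms.
4. For the same Gaussian data, we prove an all-or-nothing transition for the full Gram matrix when $N\le d$, and for fixed regular graphs of bounded degree when $N\ge d^2$ (**Cor. 4.4**).

The main text gives proof sketches. Complete proofs are in the Appendices.

## 2 Preliminaries

**The OT problem on a dataset.** Let $\gamma=\mathcal N(0,I_d)$, and let $\Lambda_m(\gamma)$ be the set of laws of $(\omega_1,\dots,\omega_m)$ whose marginals all equal $\gamma$. The kernel and its RFF estimator are

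$$k(x,y)=e^{-|x-y|^2/2},\qquad \widehat k(x,y)=\frac1m\sum_{r=1}^m\cos\big(\omega_r\cdot(x-y)\big).$$

Fix $x_1,\dots,x_N\in\mathbb R^d$ and a set $P$ of $M\ge1$ unordered pairs of distinct indices. We view $P$ as a graph, with maximum degree $\Delta$. For $p=\{i,j\}$ with $i<j$, put $z_p=x_i-x_j$, $k_p=k(x_i,x_j)$ and $\widehat k_p=\widehat k(x_i,x_j)$. Averaging the cost of Reid et al. (2024, Eq. 2) over $P$ and subtracting a constant gives

$$\mathcal I(\mu)=\frac1M\sum_{p\in P}\mathbb E_\mu(\widehat k_p-k_p)^2,\qquad \mathcal I_m^*=\inf_{\mu\in\Lambda_m(\gamma)}\mathcal I(\mu).\tag{1}$$

Independent frequencies have cost at most $1/(2m)$.

> **Definition 2.1 (Perfect coupling).** A coupling $\mu\in\Lambda_m(\gamma)$ is *perfect* for $P$ if $\mathcal I(\mu)=0$. We write $m^*(P)$ for the least $m$ that admits one.

When $P$ contains all pairs, a perfect coupling makes the estimated Gram matrix $\widehat K$ equal to the true matrix $K$ almost surely.

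**Gaussian data.** Fix $s>0$ and $\alpha\ge1$. By *Gaussian data* we mean independent points $x_i\sim\mathcal N(0,s^2I_d/d)$, with $2\le N\le d^\alpha$. Off-diagonal kernel values are then close to $e^{-s^2}$. Set $\ell=\lfloor6\alpha\rfloor+1$.

"With high probability" refers to the data, as $d\to\infty$. Positive constants $c,C$ may change between lines. They are absolute in Thm. 3.1 and App. A, and may depend on $s$ and $\alpha$ elsewhere.

## 3 Couplings with zero variance

### 3.1 Solving the OT problem for a space of integrands

Let $V$ be an $M$-dimensional space of smooth real functions on $\mathbb R^d$. Assume that each $f\in V$ is bounded, has bounded derivatives of every order, and satisfies $\gamma(f)=0$. For $g\sim\gamma$, write

$$f_t(w)=\mathbb E f(w+\sqrt{1-t}\,g),\qquad U=g/\sqrt2.$$

Define

$$L=\sup_{f\in V\setminus\{0\}}\frac{\sup_w|\nabla f(w)|^2}{\mathbb E|\nabla f_{1/2}(U)|^2},\qquad R=\sup_{f\in V\setminus\{0\}}\frac{\sup_w|f(w)|}{\mathbb E|f_{1/2}(U)|}.\tag{2}$$

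Both are at least $1$. Both are finite, because Gaussian smoothing is injective and $V$ contains no nonzero constant.

**Theorem 3.1 (Exact integration with Gaussian marginals).** *Suppose $m$ is a multiple of $8$ and*

$$m\ge C\big(L\log(2ML)+R\big).$$

*Then some $\mu\in\Lambda_m(\gamma)$ satisfies $\sum_r f(\omega_r)=0$ for all $f\in V$, almost surely. Under the same coupling, every measurable $h$ with $|h|\le1$ satisfies*

$$\operatorname{Var}_\mu\Big(\frac1m\sum_rh(\omega_r)\Big)\le\frac{8\operatorname{Var}_\gamma(h)}m+e^{-cm/L}.$$

*Proof sketch.* Generate each frequency as the endpoint of a Brownian path on $[0,1]$. The integration error is then a stochastic integral. After time $1/2$ the paths are well spread, and correlating their increments lets us steer this integral while each path remains Brownian.

Near time $0$ the paths are too close together for this steering to work. We therefore split the frequencies into two teams. Each team uses its second half to replay and cancel the error made by the *other* team's first half. This gives exact cancellation except on a rare event. An infinite mixture then redistributes the mass of that event without changing the marginals. See App. A. ∎

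Nüsken and Pavliotis (2019) use state-dependent correlations between Brownian drivers for variance reduction. Our steering step also uses the known device of completing a martingale's covariance with noise of opposite signs. Song (2026, Lemma 2.4) applies that device to Lipschitz images of Gaussians, building on Maurey's Itô-formula argument (Pisier, 1986). Our additions are the exchange between teams and the removal of the failure event.

### 3.2 Perfect couplings for RFFs

The parameter $L$ is an operator norm of a Jacobian with $d$ columns, so it can be as small as $M/d$. For RFFs it is of this order when $P$ is regular and $N\ge d$.

**Theorem 3.2 (Perfect RFFs).** *For Gaussian data, the following holds with high probability, simultaneously for all $P$. A perfect coupling exists for every multiple $m$ of $8$ with*

$$m\ge C\Big[\Delta\Big(1+\frac Nd\Big)\log(2M)+\sqrt M\,\log^\ell(2M)\Big].$$

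*At every other pair $x,y\in\mathbb R^d$, its variance is at most $8$ times that of independent sampling, plus $\exp\!\big(-cm/(\Delta(1+N/d))\big)$.*

*Proof sketch.* Apply Thm. 3.1 to the span of the functions $\cos(\omega\cdot z_p)-k_p$. A Hermite polynomial in $\omega\cdot x_i$ and $\omega\cdot x_j$ detects the pair $\{i,j\}$ and almost annihilates every other pair. This bounds both denominators in Eq. 2 from below. See App. B. ∎

## 4 Lower bounds for every coupling

### 4.1 The number of frequencies needed for exactness

The frequencies have $md$ coordinates and must satisfy $M$ equations. Counting parameters is not a proof, since the equations could be dependent at special configurations. The next theorem excludes such savings for generic data.

**Theorem 4.1 (At most $d$ entries per frequency).** *Fix any $N$, $d$ and $P$. For Lebesgue-almost every dataset, all $\omega_1,\dots,\omega_m\in\mathbb R^d$ with $\widehat k_p=k_p$ for every $p\in P$ satisfy $m\ge M/d$. If $P$ contains all pairs, they also satisfy $m\ge N/2$.*

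*Proof sketch.* If solutions exist on a set of positive measure, they can locally be chosen analytic in the data. Ax's theorem on exponentials of analytic functions then forces $md\ge M$. The second claim follows from rank. See App. C.1. ∎

Combining Thms 3.2 and 4.1 gives our main result.

**Corollary 4.2 (Size of a perfect coupling).** *For Gaussian data and $P$ the set of all pairs, with high probability,*

$$\max\Big\{\frac{N(N-1)}{2d},\frac N2\Big\}\;\le\; m^*(P)\;\le\; C\Big(\frac{N^2}d\log N+N\log^\ell N\Big).$$

### 4.2 An all-or-nothing transition

In two settings, too few frequencies preclude even a large reduction in variance.

**Theorem 4.3 (Only constant gains below the threshold).** *For Gaussian data, each statement holds with high probability.*

*(a) If $P$ contains all pairs, then $\mathcal I_m^*\ge c/m$ for all $m\le N/4$.*

*(b) Fix $\Delta$ and $\delta\in(0,1)$. Let $P$ have maximum degree $\Delta$ and be chosen independently of the data. Then $\mathcal I_m^*\ge c/(\Delta m)$ for all $m\le M/d^{1+\delta}$.*

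*Proof sketch.* Part (a) is a rank and trace argument in the manner of Welch (1974). For (b), any typical set of frequencies has mean square error at least $c/m$ on a fresh pair. Hypercontractivity and a net argument transfer this bound to $P$, uniformly over the frequencies. See Apps C.2 and C.3. ∎

Thms 3.2 and 4.3 now locate the transition.

**Corollary 4.4 (All or nothing).** *For Gaussian data, the following hold with high probability. In the second row, $\Delta$ and $\delta\in(0,1)$ are fixed and the constants may depend on $\Delta$.*

| Entries $P$ | $\mathcal I_m^*=\Theta(1/m)$ for | $\mathcal I_m^*=0$ for multiples of $8$ with |
|---|---|---|
| All pairs, with $N\le d$ | $m\le N/4$ | $m\ge CN\log^\ell N$ |
| A fixed $\Delta$-regular graph, with $N\ge d^2$ | $m\le M/d^{1+\delta}$ | $m\ge C(M/d)\log^\ell M$ |

In the second row, the threshold is far smaller than the number of datapoints.

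## 5 Discussion and outlook

**Seeing the data matters.** A coupling chosen independently of Gaussian data has expected cost at least $c/m$ for all $m\le d^{6\alpha}$ and large $d$ (App. C.3, Step 1). This range extends well past the size in Cor. 4.2. Learning a coupling can therefore give an unbounded gain, once the search is not confined to frequency norms.

**The choice of cost function.** Reid et al. (2024) stress that lower variance need not improve downstream performance. At the size in Cor. 4.2 this conflict disappears on the given points. Since $\widehat K=K$, every quantity computed from the Gram matrix is exact.

**Where exactness fails.** Random Laplace features admit no perfect coupling for a pair with $x+y\ne0$. Their estimator dominates a positive multiple of the unbounded variable $e^{\omega_1\cdot(x+y)}$.

For RFFs, some separation of the data is necessary. Perfection implies $1-\cos(\omega_1\cdot z_p)\le m(1-k_p)$ almost surely. Hence $m\ge2/(1-k_p)$ whenever $z_p\ne0$.

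**Open problems.** Our construction uses exact Gaussian expectations and $M\times M$ matrices, so it does not accelerate kernel computations. A cheap approximation would be valuable. We also do not know whether the logarithms are needed, or whether the bound $c/m$ persists for the full Gram matrix when $N\ll m\ll N^2/d$.

## Appendix A. Proof of Thm. 3.1

### A.1 Setup

To remove the failure event later, we need the construction for slightly perturbed marginals too. A *tilt* is a Borel function $\rho:\mathbb R^d\to[0.99,1.01]$ with $\mathbb E\rho(U)=1$. A *$\rho$-path* is a process $(W_t)_{t\in[0,1]}$ whose law has density $\rho(W_{1/2})$ with respect to Wiener measure. After time $1/2$, its increments are Brownian and independent of its past. Denote its endpoint law by $\gamma_\rho$. When $\rho\equiv1$, this law is $\gamma$.

Collect a basis of $V$ into a map $F:\mathbb R^d\to\mathbb R^M$. Let $J_t(w)$ be the $M\times d$ Jacobian of $F_t$. Along a $\rho$-path, $J_t(W_t)$ is a martingale on $[1/2,1]$, and Itô's formula gives

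$$F(W_1)=F_{1/2}(W_{1/2})+\int_{1/2}^1J_t(W_t)\,dW_t.\tag{3}$$

The matrix $\Gamma_t=\mathbb E[J_t(W_t)J_t(W_t)^\top]$ is therefore continuous and nondecreasing on $[1/2,1]$. For fixed $\rho$, choose the basis so that $\Gamma_{1/2}=I$. Since $J_t$ is an average of values of $J_1$, Eq. 2 gives

$$\|J_t(w)\|^2\le2L,\qquad I\preceq\Gamma_t\preceq2LI.$$

We use the matrix Chernoff bound (Tropp, 2012). If $S$ is a sum of independent positive semidefinite $M\times M$ matrices, each of norm at most $b$, then

$$\mathbb E\operatorname{tr}e^{\theta S}\le\operatorname{tr}\exp\big(b^{-1}(e^{\theta b}-1)\,\mathbb ES\big)\qquad(\theta\in\mathbb R).$$

For $0<\epsilon\le1$, it follows that each event below has probability at most $Me^{-\epsilon^2a/(3b)}$:

$$\begin{aligned}&\lambda_{\min}(S)\le(1-\epsilon)a,&&\text{if }\mathbb ES\succeq aI;\\&\sup_t\lambda_{\max}\big(\mathbb E[S\mid\mathcal F_t]\big)\ge(1+\epsilon)a,&&\text{if }\mathbb ES\preceq aI.\end{aligned}\tag{4}$$

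The second line uses convexity of $\operatorname{tr}\exp$ and Doob's inequality. All martingales below are continuous. The *rate* of a vector martingale is the time derivative of its quadratic covariation matrix.

### A.2 Estimates for independent paths

For a group of $n$ paths, put

$$G_t=[J_t(W^1_t),\dots,J_t(W^n_t)]\in\mathbb R^{M\times nd},\qquad S_t=G_tG_t^\top.$$

Call the group *good* at time $t$ if

$$\tfrac34n\Gamma_t\prec S_t\prec\tfrac54n\Gamma_t.\tag{5}$$

**Lemma A.1 (The second half).** *A group of $n$ independent $\rho$-paths is good throughout $[1/2,1]$ with probability at least $1-CM^2Le^{-cn/L}$.*

*Proof.* Divide $[1/2,1]$ greedily into intervals $[a,b]$ with $\Gamma_b\preceq(1+\frac1{800})\Gamma_a$. Every interval except possibly the last multiplies $\det\Gamma_t$ by at least $1+\frac1{800}$. Since $\det\Gamma_1\le(2L)^M$, there are at most $CML$ intervals.

On one interval, set $H_t=\Gamma_a^{-1/2}G_t$. The matrix $H_aH_a^\top$ has mean $nI$ and independent summands of norm at most $2L$. Also, conditional Jensen gives

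$$(H_t-H_a)(H_t-H_a)^\top\preceq\mathbb E\big[(H_b-H_a)(H_b-H_a)^\top\mid\mathcal F_t\big].$$

The matrix inside this expectation has independent summands of norm at most $8L$. Its mean is $n\Gamma_a^{-1/2}(\Gamma_b-\Gamma_a)\Gamma_a^{-1/2}\preceq nI/800$. By Eq. 4, outside an event of probability $3Me^{-cn/L}$,

$$0.9nI\preceq H_aH_a^\top\preceq1.1nI,\qquad\sup_{t\in[a,b]}\|H_t-H_a\|\le\sqrt n/20.$$

Hence $0.8n\Gamma_a\preceq S_t\preceq1.21n\Gamma_a$ on the interval, which implies Eq. 5. A union bound finishes the proof. ∎

**Lemma A.2 (The first half).** *For one $\rho$-path, the martingale $\mathbb E[F_{1/2}(W_{1/2})\mid\mathcal F_t]$ on $[0,1/2]$ has rate at most*

$$1.1\,\mathbb E\big[J_{1/2}(W_{1/2})J_{1/2}(W_{1/2})^\top\mid\mathcal F_t\big].$$

*Proof.* Put $\tau=1/2-t>0$ and $\kappa=1.01/0.99$. Given $W_t=w$, the variable $\xi=W_{1/2}$ has density between $1/\kappa$ and $\kappa$ relative to $\mathcal N(w,\tau I)$. The martingale equals $\Phi_t(W_t)$, where $\Phi_t(w)=\mathbb EF_{1/2}(\xi)$. Differentiating the conditional density shows that the Jacobian of $\Phi_t$ is

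$$D\Phi_t(w)=\tau^{-1}\operatorname{Cov}(F_{1/2}(\xi),\xi).$$

For $a\in\mathbb R^M$ and a unit vector $b\in\mathbb R^d$, comparison of densities and the Gaussian Poincaré inequality give

$$\operatorname{Var}(a\cdot F_{1/2}(\xi))\le\kappa^2\tau\,\mathbb E|J_{1/2}(\xi)^\top a|^2,\qquad\operatorname{Var}(b\cdot\xi)\le\kappa\tau.$$

By Cauchy–Schwarz, $D\Phi_tD\Phi_t^\top\preceq\kappa^3\,\mathbb E[J_{1/2}(\xi)J_{1/2}(\xi)^\top]$. An equivalent change of measure preserves the quadratic variation of $W$, so the left side is the required rate. Finally, $\kappa^3<1.1$. ∎

### A.3 Steering four groups

**Lemma A.3 (Steering).** *Let $Y$ be an $\mathbb R^M$-valued martingale for a filtration $(\mathcal G_t)_{t\in[1/2,1]}$, starting at $0$, with rate $Q_t\preceq5nI$. Take four groups of $n$ starting points, all $\mathcal G_{1/2}$-measurable. After adjoining independent noise, the groups can be continued so that:*

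1. *each group $\mathbf W^a$, $a=1,\dots,4$, is a standard $\mathcal G$-Brownian motion in $\mathbb R^{nd}$;*
2. *if all four groups are good throughout $[1/2,1]$, then $\sum_{a}\int_{1/2}^1G^a_t\,d\mathbf W^a_t=-Y_1$.*

*Proof.* Adjoin independent Brownian motions $\xi^1,\dots,\xi^4$ in $\mathbb R^{nd}$ and $\zeta,\zeta'$ in $\mathbb R^M$. We suppress time indices and put $A=\frac23n\Gamma$.

While all groups are good, define

$$B^a=\big(I-G^{a\top}(S^a)^{-1}A(S^a)^{-1}G^a\big)^{1/2},\qquad dD^a=G^aB^a\,d\xi^a.$$

By Eq. 5, the matrix subtracted from $I$ has norm at most $8/9$. The rate of $D^a$ is $S^a-A\preceq\frac7{12}n\Gamma$. Next set

$$dT=dD^3+dD^4+\tfrac12dY,\qquad dT'=dD^1+dD^2+\tfrac12dY.$$

Their rates $\Sigma,\Sigma'$ are at most $(\frac76+\frac54)n\Gamma$. Thus $A-\Sigma/4$ and $A-\Sigma'/4$ are at least $n\Gamma/16$. Define

$$dZ^{1,2}=-\tfrac12dT\pm(A-\Sigma/4)^{1/2}d\zeta,\qquad dZ^{3,4}=-\tfrac12dT'\pm(A-\Sigma'/4)^{1/2}d\zeta',$$

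and evolve the groups by

$$d\mathbf W^a=G^{a\top}(S^a)^{-1}dZ^a+B^a\,d\xi^a.\tag{6}$$

From the first time that any group is not good, use $d\mathbf W^a=d\xi^a$ for all four.

This system is well defined. Every matrix inverted or square-rooted remains uniformly positive definite if the constants in Eq. 5 are relaxed to $0.7$ and $1.3$. After a cutoff outside the good region, the coefficients are therefore bounded, predictable and uniformly Lipschitz in the positions. Such an equation has a unique strong solution (Protter, 2005, Ch. V), which we use until the exit time.

Each $Z^a$ has rate $A$ and zero covariation with $\xi^a$. Hence Eq. 6 has rate $I$, and Lévy's characterisation proves claim 1. Finally, $G^a\,d\mathbf W^a=dZ^a+dD^a$ before the exit time, so

$$\sum_aG^a\,d\mathbf W^a=-dT-dT'+\sum_adD^a=-dY.\qquad∎$$

### A.4 Exchanging errors between two teams

**Proposition A.4.** *For every tilt $\rho$ and every $n$, there is a joint law of eight groups of $n$ points with the following properties. Within each group, the points are independent with law $\gamma_\rho$. Moreover,*

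$$\mathbb P\Big(\sum_{r=1}^{8n}F(\omega_r)\ne8n\,\gamma_\rho(F)\Big)\le\eta_n:=CM^2Le^{-cn/L}.$$

*Proof.* Draw the first halves of $8n$ independent $\rho$-paths. Split them into teams I and II, each with four groups. For each team, in its own filtration, define

$$Y_t=\sum_{r\text{ in team}}\Big(\mathbb E[F_{1/2}(W^r_{1/2})\mid\mathcal F_t]-\gamma_\rho(F)\Big),\qquad 0\le t\le\tfrac12.$$

Stop this martingale if the largest eigenvalue of $\sum_r\mathbb E[J_{1/2}(W^r_{1/2})J_{1/2}(W^r_{1/2})^\top\mid\mathcal F_t]$ reaches $4.4n$. By Eq. 4, stopping has probability at most $Me^{-cn/L}$. By Lemma A.2, the stopped martingale has rate at most $5nI$.

To continue team I, let $\mathcal G_t$ contain its entire first half, together with the paths of team II up to time $t-1/2$. The first halves are independent, so the stopped process $Y^{\mathrm{II}}_{t-1/2}$ is a $\mathcal G$-martingale. Apply Lemma A.3 to it. Continue team II in the same way, with the roles exchanged and separate auxiliary noise.

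Each continuation uses only the first halves and its own auxiliary noise, so the definition is not circular. Each group's later increments are Brownian and independent of its own first half. Every group therefore consists of $n$ independent $\rho$-paths, and Lemma A.1 applies to it.

Let $\omega_r$ be the endpoints. Outside an event of probability $\eta_n$, all groups stay good and neither martingale is stopped. Eq. 3 then gives

$$\sum_r\big(F(\omega_r)-\gamma_\rho(F)\big)=\big(Y^{\mathrm I}_{1/2}-Y^{\mathrm{II}}_{1/2}\big)+\big(Y^{\mathrm{II}}_{1/2}-Y^{\mathrm I}_{1/2}\big)=0.\qquad∎$$

The conclusion does not depend on the basis of $V$. From now on we fix one basis for all tilts.

### A.5 Removing the failure event

Write $m=8n$, $\eta=\eta_{n-1}$ and $\theta=n\eta$. If the constant in Thm. 3.1 is large enough, then

$$n-1\ge800R,\qquad 8\theta\le e^{-cm/L}\le1.$$

Let $\mathcal E$ be the set of $m$-tuples with $\sum_rF(\omega_r)=0$. Call a probability measure $\beta$ on $\mathbb R^d$ *centred* if $\beta(F)=0$.

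**Lemma A.5 (Absorbing a centred measure).** *For every centred $\beta$, there is an exchangeable law $\mu_\beta$ on $m$-tuples with marginal $\frac1n\beta+(1-\frac1n)\gamma$ and $\mu_\beta(\mathcal E)\ge1-\eta$.*

*Proof.* Consider the compact convex set

$$\mathcal B=\big\{\mathbb E[\psi(U)F_{1/2}(U)]:|\psi|\le R\big\}\subset\mathbb R^M.$$

Its support function at $a$ is $R\,\mathbb E|a\cdot F_{1/2}(U)|\ge\sup_y|a\cdot F(y)|$. So $\mathcal B$ contains every $F(y)$, as well as a neighbourhood of $0$.

Choose a polytope $\Pi$ with $\mathcal B\subset\Pi\subset2\mathcal B$. Choose a representing function at each vertex, and interpolate linearly on a triangulation. Then subtract means, which is harmless because $\mathbb EF_{1/2}(U)=0$. This gives a continuous family $(\psi_v)_{v\in\Pi}$ with

$$|\psi_v|\le4R,\qquad\mathbb E\psi_v(U)=0,\qquad\mathbb E[\psi_v(U)F_{1/2}(U)]=v.$$

Put

$$\overline\psi=\int\psi_{F(y)}\,d\beta(y),\qquad\rho_v=1-\frac{\psi_v-\overline\psi}{n-1}.$$

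Each $\rho_v$ is a tilt. Since $\beta$ is centred,

$$\gamma_{\rho_v}(F)=-\frac v{n-1},\qquad\int\rho_{F(y)}\,d\beta(y)=1.\tag{7}$$

By Prop. A.4, there is a law $\pi_v$ of $8(n-1)$ points, with marginals $\gamma_{\rho_v}$, under which $\sum F=-8v$ with probability at least $1-\eta$. The pairs $(v,\pi)$ with these properties form a compact set, by tightness and the portmanteau theorem. We can therefore choose $\pi_v$ measurably in $v$.

Draw $y\sim\beta$. Take eight copies of $y$ and a sample from $\pi_{F(y)}$, and permute the $m$ points uniformly. The tuple lies in $\mathcal E$ with probability at least $1-\eta$. Eq. 7 gives the stated marginal. ∎

*Proof of Thm. 3.1.* Let $\mu_0$ be the law in Prop. A.4 with $\rho\equiv1$, randomly permuted. Given an exchangeable $\mu_j$ with centred marginal and $\mu_j(\mathcal E)\ge1-\eta$, write

$$\mu_j=\nu_j+\eta\lambda_j,\qquad\nu_j=(1-\eta)\,\mu_j(\,\cdot\mid\mathcal E).$$

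Here $\lambda_j$ is an exchangeable probability measure. The marginal of $\nu_j$ integrates $F$ to zero, because $\nu_j$ is exchangeable and supported on $\mathcal E$. Hence the marginal $\beta_{j+1}$ of $\lambda_j$ is centred. Set $\mu_{j+1}=\mu_{\beta_{j+1}}$ and continue.

The marginal of $\nu_0$ is $\gamma-\eta\beta_1$. For $j\ge1$, the marginal of $\nu_j$ is

$$\tfrac1n\beta_j+(1-\tfrac1n)\gamma-\eta\beta_{j+1}.$$

In the convergent sum $\sum_{j\ge0}\theta^j\nu_j$, each $\beta_j$ has coefficient $\theta^j/n-\theta^{j-1}\eta=0$. The marginal of this sum is therefore $Z\gamma$, where $Z=1+(1-\frac1n)\frac\theta{1-\theta}\ge1$. Thus

$$\mu=Z^{-1}\sum_{j\ge0}\theta^j\nu_j$$

belongs to $\Lambda_m(\gamma)$ and is supported on $\mathcal E$.

For the variance bound, $\mu$ is dominated by $\mu_0$ plus a measure of mass $2\theta$. Under $\mu_0$, the sample mean of $h$ is an average of eight group means, each of variance $\operatorname{Var}_\gamma(h)/n$. Squared errors never exceed $4$. The variance under $\mu$ is therefore at most $8\operatorname{Var}_\gamma(h)/m+8\theta$. ∎

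## Appendix B. Proof of Thm. 3.2

Let $X$ be the matrix with rows $x_i$, and put $\epsilon=d^{-1/3}$. Bernstein's inequality with a union bound, and the standard norm bound for Gaussian matrices, show that with high probability

$$|x_i\cdot x_j-s^2\mathbf 1_{i=j}|\le\epsilon\ \text{ for all }i,j,\qquad\|X\|^2\le C(1+N/d).\tag{8}$$

We use no other property of the data. Our choice of $\ell$ gives $M\epsilon^\ell\le d^{2\alpha-\ell/3}\to0$.

For a unit vector $H\in\mathbb R^M$, set

$$f(\omega)=\sum_pH_p\big(\cos(\omega\cdot z_p)-k_p\big),\qquad\varphi(g)=f_{1/2}(g/\sqrt2).$$

Norms of functions below are taken with respect to $\gamma$.

**The numerators in Eq. 2.** Both $|f|$ and $|\varphi|$ are at most $2\sqrt M$. Since $z_pz_p^\top\preceq2(x_ix_i^\top+x_jx_j^\top)$ for $p=\{i,j\}$,

$$\sup_w|\nabla f(w)|^2\le\Big\|\sum_pz_pz_p^\top\Big\|\le\min\{2\Delta\|X\|^2,\;CM\}.\tag{9}$$

**A test polynomial.** For $q=\{i,j\}\in P$, let $\Psi_q$ be the Wick product of $\ell$ copies of $g\cdot x_i$ and $\ell$ copies of $g\cdot x_j$. We use three standard facts (Janson, 1997).

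- Gaussian integration by parts gives $\mathbb E[\Psi_q\varphi]=\mathbb E[\partial_{x_i}^\ell\partial_{x_j}^\ell\varphi]$, with directional derivatives.
- $\mathbb E[\Psi_p\Psi_q]$ is the permanent of the $2\ell\times2\ell$ matrix of inner products between the two lists of vectors.
- A polynomial $Q$ of degree at most $j$ satisfies $\|Q\|_b\le(b-1)^{j/2}\|Q\|_2$ for $b\ge2$ (hypercontractivity).

The first fact gives

$$\mathbb E[\Psi_q\varphi]=2^{-\ell}\sum_p\Theta_{qp}H_p,\qquad\Theta_{qp}=k_p\big(-(z_p\cdot x_i)(z_p\cdot x_j)\big)^\ell.$$

By Eq. 8, $\Theta_{qq}=e^{-s^2}s^{4\ell}+o(1)$. If $p\ne q$, one endpoint of $q$ is absent from $p$, so $|\Theta_{qp}|\le C\epsilon^\ell$. For the same reason, the matrix in the second fact has $\ell$ rows with entries at most $\epsilon$ in absolute value. Hence $|\mathbb E\Psi_p\Psi_q|\le C\epsilon^\ell$, while $\mathbb E\Psi_q^2\le C$.

In both matrices, the off-diagonal entries have total absolute value $o(1)$ in every row and column. With $\Psi=\sum_qH_q\Psi_q$, we conclude that

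$$\mathbb E[\Psi\varphi]\ge c,\qquad\|\Psi\|_2\le C.\tag{10}$$

**Bounding $L$.** Eq. 10 gives $\|\varphi\|_2\ge c$. In particular, the $M$ functions spanning $V$ are linearly independent. Since $\mathbb E\varphi=0$, the Poincaré inequality gives $\mathbb E|\nabla f_{1/2}(U)|^2\ge c$. By Eqs 8 and 9,

$$L\le C\min\{\Delta(1+N/d),\,M\}.$$

**Bounding $R$.** Take $b=2+\log M$. Hölder's inequality and hypercontractivity give

$$c\le\|\Psi\|_b\,\|\varphi\|_{b/(b-1)}\le Cb^\ell\,\|\varphi\|_1^{1-1/b}(2\sqrt M)^{1/b}.$$

The last factor is bounded by a constant, and $b^{1/(b-1)}\le2$. Therefore $\|\varphi\|_1\ge cb^{-\ell}$, so $R\le C\sqrt M\log^\ell(2M)$.

Thm. 3.1 now gives the perfect coupling. Taking $h(\omega)=\cos(\omega\cdot(x-y))$ gives the bound at other pairs. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Thm. 4.1

We use the following form of a theorem of Ax (1971).

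**Theorem (Ax).** *Let $y_1,\dots,y_n$ be germs of complex-valued analytic functions of several variables, linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has rank $b$, then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+b.$$

Fix $m$. The solutions $(X,\omega_1,\dots,\omega_m)$ of

$$\frac1m\sum_r\cos(\omega_r\cdot z_p)=e^{-|z_p|^2/2}\qquad(p\in P)\tag{11}$$

form a real analytic set, and hence a countable union of analytic submanifolds. Suppose their projection to the data is not a null set. By Sard's theorem, this projection is a submersion at some point of one submanifold. The implicit function theorem then gives real analytic functions $\omega_r(X)$ that solve Eq. 11 on an open ball.

Among the functions $\omega_r(X)\cdot z_p$, choose a maximal subset $\vartheta_1,\dots,\vartheta_a$ that is linearly independent over $\mathbb Q$ modulo constants. Consider the list consisting of:

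- the $Nd$ coordinates of $X$;
- the $M$ functions $-|z_p|^2/2$;
- the $a$ functions $\mathrm i\vartheta_1,\dots,\mathrm i\vartheta_a$.

This list is linearly independent over $\mathbb Q$ modulo constants. Indeed, taking imaginary parts in a relation eliminates the third family. The monomial $x_{i1}x_{j1}$ occurs only in the quadratic indexed by $\{i,j\}$, which eliminates the second. The coordinates are themselves independent.

The Jacobian of the list has rank $Nd$. By Ax's theorem, the list and its exponentials generate a field of transcendence degree at least $2Nd+M+a$.

Now let $\mathbb F$ be the field generated over $\mathbb C$ by the coordinates of $X$, their exponentials, the coordinates of the $\omega_r(X)$, and the $e^{\mathrm i\vartheta_j}$. It has $2Nd+md+a$ generators and contains the whole list.

A positive integer power of each $e^{\mathrm i\omega_r\cdot z_p}$ is a constant times a Laurent monomial in the $e^{\mathrm i\vartheta_j}$. By Eq. 11, each $e^{-|z_p|^2/2}$ is therefore algebraic over $\mathbb F$. The other exponentials of the list already lie in $\mathbb F$. Hence

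$$2Nd+M+a\le2Nd+md+a,$$

so $md\ge M$. A union over the finitely many $m<M/d$ proves the first claim.

For the second, $\widehat K$ has rank at most $2m$ and unit diagonal, while $K$ is positive definite for distinct points. Equality of all off-diagonal entries forces $2m\ge N$. ∎

### C.2 Proof of Thm. 4.3(a)

Assume Eq. 8, and put $D=\operatorname{diag}(e^{-|x_i|^2/2})$. Expanding the exponential and using the Schur product theorem gives

$$K\succeq\frac1{\ell!}\,D\big[(x_i\cdot x_j)^\ell\big]_{i,j}D\succeq cI.$$

The last step is diagonal dominance, since $N\epsilon^\ell\to0$.

For any frequencies, let $\Pi$ be the orthogonal projector onto the range of $\widehat K$. Its rank is at most $2m\le N/2$. Both $K$ and $\widehat K$ have trace $N$, so

$$\sqrt{2m}\,\|\widehat K-K\|_F\ge\operatorname{tr}\big(\Pi(\widehat K-K)\big)=\operatorname{tr}\big((I-\Pi)K\big)\ge cN/2.$$

The cost in Eq. 1 equals $\mathbb E\|\widehat K-K\|_F^2/(N(N-1))$, which is therefore at least $c/m$. ∎

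### C.3 Proof of Thm. 4.3(b)

We may assume $M\ge d^{1+\delta}$, since otherwise the claim is empty. Choose a matching $P'\subset P$ with $M'\ge M/(2\Delta)$ edges. Put $\sigma=\sqrt2s$. For $p\in P'$, we have $z_p=\sigma g_p/\sqrt d$ with independent $g_p\sim\gamma$.

Set $u_r=\sigma\omega_r/\sqrt d$, and let $u\sim\mathcal N(0,\sigma^2I_d/d)$. The error at $p$ is $e(g_p)$, where

$$e(g)=\frac1m\sum_r\cos(u_r\cdot g)-\mathbb E_u\cos(u\cdot g).$$

Call $(u_r)$ *typical* if $\sigma/2\le|u_r|\le2\sigma$ for every $r$. Under any coupling, this has probability at least $1-2me^{-cd}$. For $m\le d^{6\alpha}$ and large $d$, this probability is at least $1/2$. Fix a typical tuple.

**Step 1: the error on a fresh pair.** For even $j$, the degree-$j$ Hermite components of $\cos(u\cdot g)$ and $\cos(u'\cdot g)$ have inner product

$$e^{-(|u|^2+|u'|^2)/2}\,\frac{(u\cdot u')^j}{j!}\ge0.\tag{12}$$

Odd components vanish. Take $j=2\ell$. Keeping only the diagonal terms shows that this component of $\frac1m\sum_r\cos(u_r\cdot g)$ has squared norm at least $c/m$.

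The corresponding component of $\mathbb E_u\cos(u\cdot g)$ has squared norm at most $\mathbb E(u\cdot u')^{2\ell}\le Cd^{-\ell}$, where $u'$ is an independent copy of $u$. This is $o(1/m)$ for $m\le d^{6\alpha}$. The degree-$2\ell$ component of $e$ thus has squared norm at least $c/m$. This also proves the statement in Sec. 5 about couplings chosen independently of the data.

**Step 2: the error on the matching.** From now on $m\le M/d^{1+\delta}$, so $m\le d^\alpha$ for large $d$. Put $j_0=\lfloor\frac\delta2\log_9d\rfloor$, and let $e_0$ be the projection of $e$ onto degrees at most $j_0$. For large $d$ we have $j_0\ge2\ell$, so Step 1 gives $a:=\|e_0\|_2\ge c/\sqrt m$.

By Eq. 12, for any $b\ge1$, the part of $\cos(u\cdot g)$ above degree $j_0$ has squared norm at most $b^{-j_0}e^{b|u|^2}$. Hence $\|e-e_0\|_2^2\le C_b\,b^{-j_0}$ for fixed $b$ and large $d$. Choosing $b$ large in terms of $\alpha$ and $\delta$ gives $\|e-e_0\|_2\le a/5$.

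Hypercontractivity gives $\mathbb Ee_0^4\le9^{j_0}a^4$. With $\tau^2=2\cdot9^{j_0}a^2$,

$$\mathbb E\min(e_0^2,\tau^2)\ge a^2-\mathbb Ee_0^4/\tau^2\ge a^2/2.$$

Truncation is $1$-Lipschitz, so $\mathbb E\min(e^2,\tau^2)\ge(1/\sqrt2-1/5)^2a^2\ge a^2/4$. The scalar Chernoff bound, applied to these truncated variables, yields

$$\mathbb P\Big(\frac1{M'}\sum_{p\in P'}e(g_p)^2<\frac{a^2}8\Big)\le\exp\Big(-\frac{M'}{64\,d^{\delta/2}}\Big).\tag{13}$$

**Step 3: all frequencies at once.** Take a net of typical tuples, with accuracy $d^{-\alpha-1}$ in each $u_r$. The logarithm of its size is at most

$$Cmd\log d\le CMd^{-\delta}\log d=o(M'd^{-\delta/2}).$$

By Eq. 13 and a union bound, with high probability the mean square error on $P'$ is at least $c/m$ at every net point, for every admissible $m$.

With high probability, we also have $|g_p|\le2\sqrt d$ for all $p\in P'$. Moving to the nearest net point then changes each error by at most $2d^{-\alpha-1/2}=o(m^{-1/2})$. The bound $c/m$ therefore holds for all typical tuples.

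Every coupling, including one chosen after seeing the data, gives typical tuples probability at least $1/2$. Since $M'/M\ge1/(2\Delta)$, we obtain $\mathcal I_m^*\ge c/(\Delta m)$. ∎
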